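# On a Short Proof of Confidence-Constrained Rank Recovery in Topic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of topics in a topic model can be estimated by minimizing rank over a confidence set around the observed term-by-document matrix. Behmardi and Raich proved that, under a condition on the singular values, this recovers the exact rank with a prescribed probability. Most of their proof is a fourth-moment calculation for the multinomial distribution. In this paper, we replace that calculation with an induction on the length of a document. The $j$th word adds at most $1$ to the mean of the squared error of the word counts, and at most $j$ to its variance. The only variance formula needed is that of a binomial. The proof is self-contained, allows unequal document lengths, and gives the full theorem with a slightly smaller confidence radius.**

***Index Terms*—Topic models, Rank estimation, Confidence constraints, Multinomial distribution, Law of total variance.**

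## I. Introduction

In text and image analysis, an object is often summarized by a histogram over a vocabulary. Topic models such as latent Dirichlet allocation (LDA) [1] treat these histograms as noisy observations of the columns of a low-rank probability matrix. The rank is the number of topics, and it is seldom known in advance.

Confidence-constrained rank minimization (CRM) was proposed by Behmardi and Raich [2], [3] to estimate the matrix and its rank together. Their main result [3, Theorem 1] guarantees exact rank recovery and bounds the estimation error. Later work estimates the number of topics from second-order moments [4] or from anchor words [5]. Those results concern other estimators under other hypotheses, and we know of no later proof of the CRM theorem.

The difficulty in the theorem is to bound the variance of the squared sampling error. In [3, Appendix B], the variance is expanded over two vocabulary indices and four word positions. Six coincidence patterns of the positions are evaluated, and the resulting polynomial is then bounded. A similar enumeration is used for the collision statistic in [6, Lemma 3]. The standard way to shorten such calculations is Hoeffding's decomposition of a U-statistic into uncorrelated terms [7]. It is combined with martingales that reveal one observation at a time in [8], for density estimation, and in [9, Section 3.1], for word counts. These are the methods closest to ours, and we borrow from them the idea of revealing the observations in turn.

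Our contributions are the following. 1) We observe that a new word interacts with only one coordinate of the current error, so that conditioning on this word reduces the problem to the variance of one binomial. 2) We deduce the CRM theorem in full, without using any lemma of [3].

Section II describes the model and the estimator. Section III states and proves the theorem, and Section IV concludes. The routine passage from moments to a probability bound is written out in the Appendix.

## II. Problem formulation

In this section, we recall the setting of [3]. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_l$ for the $l$th standard basis vector, and $x(l)$ for the $l$th coordinate of a vector $x$.

### A. Sampling model

There are $M$ documents over a vocabulary of size $L$. The term-by-document matrix $\Psi\in\mathbb{R}^{L\times M}$ has rank $T$, and its columns are probability vectors. It is called *$\gamma$-distinct* if its smallest nonzero singular value $\sigma_T$ exceeds $\gamma$.

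Document $d$ consists of $n_d\ge1$ words $w_{d1},\dots,w_{dn_d}$ drawn from column $d$ of $\Psi$, and all words are independent. We observe the matrix $\hat\Psi$ with columns

$$\hat\Psi_{\cdot d}=\frac1{n_d}\sum_{j=1}^{n_d}e_{w_{dj}}. \tag{1}$$

If $\Psi$ is itself random, as in LDA, all statements are conditional on $\Psi$.

### B. Confidence-constrained rank minimization

Given a radius $\epsilon$, the estimator $\Psi_0$ is any solution of

$$\begin{aligned}\text{(CRM):}\quad&\text{minimize}&&\operatorname{Rank}(\tilde\Psi)\\&\text{subject to}&&\|\tilde\Psi-\hat\Psi\|_F\le\epsilon,\quad \tilde\Psi\ge0,\quad \mathbf 1^\top\tilde\Psi=\mathbf 1^\top.\end{aligned}\tag{2}$$

A solution exists because $\hat\Psi$ is feasible and the rank takes finitely many values. Fix $k>0$, and let

$$\delta_k=\frac1{1+k^2},\qquad \epsilon_c^2=\sum_{d=1}^M\frac1{n_d}+k\sqrt{\sum_{d=1}^M\frac{n_d+c}{2n_d^3}}\quad(c=1,3). \tag{3}$$

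The radius used in [3] is $\epsilon^*=\epsilon_3$, which is larger than $\epsilon_1$. When all documents have length $n$, it reads

$$\epsilon^*=\sqrt{\frac1n\left(M+k\sqrt{\frac M2\Big(1+\frac3n\Big)}\right)}.$$

## III. Exact rank recovery: a short proof

In this section, we state the recovery guarantee, give three lemmas, and deduce the guarantee from them.

**Theorem 1:** Suppose that $\epsilon\ge\epsilon_1$ and that $\Psi$ is $\gamma$-distinct with $\gamma>2\epsilon$. With probability at least $1-\delta_k$, every solution $\Psi_0$ of (2) satisfies

1) $\|\Psi_0-\Psi\|_F\le2\epsilon$,
2) $\operatorname{Rank}(\Psi_0)=T$.

The choice $\epsilon=\epsilon^*$ gives [3, Theorem 1]. The first lemma concerns a single document and replaces the fourth-moment calculation.

**Lemma 2:** Let $w_1,w_2,\dots$ be independent draws from a probability vector $p\in\mathbb R^L$. Put $S_n=\sum_{j=1}^n(e_{w_j}-p)$ and $Z_n=\|S_n\|^2$. Then

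$$E(Z_n)\le n,\qquad \operatorname{Var}(Z_n)\le \frac{n(n+1)}2 .$$

*Proof:* We use induction, starting from $Z_0=0$. Write $S=S_n$ and $w=w_{n+1}$, which are independent. The step $e_w-p$ has mean zero and mean squared norm $1-\|p\|^2$. Hence

$$E(Z_{n+1}\mid S)=Z_n+1-\|p\|^2, \tag{4}$$

which gives the bound on the mean. For the variance, expand $Z_{n+1}=\|(S-p)+e_w\|^2$ as

$$Z_{n+1}=\|S-p\|^2+R,\qquad R=2S(w)+1-2p(w). \tag{5}$$

Given $w=l$, the coordinate $S(w)$ is a centered binomial variable with parameters $n$ and $q=p(l)$. Therefore

$$E(R^2\mid w=l)=4nq(1-q)+(1-2q)^2\le n+1. \tag{6}$$

The law of total variance, together with (4), (5) and (6), now gives

$$\begin{aligned}\operatorname{Var}(Z_{n+1})&=\operatorname{Var}\big(E(Z_{n+1}\mid S)\big)+E\big(\operatorname{Var}(Z_{n+1}\mid S)\big)\\&=\operatorname{Var}(Z_n)+E\big(\operatorname{Var}(R\mid S)\big)\\&\le\operatorname{Var}(Z_n)+E(R^2)\;\le\;\operatorname{Var}(Z_n)+n+1.\qquad∎\end{aligned}$$

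**Lemma 3:** With probability at least $1-\delta_k$, we have $\|\hat\Psi-\Psi\|_F\le\epsilon_1$.

*Proof:* Sum Lemma 2 over the documents and apply the one-sided Chebyshev inequality. See the Appendix for both steps. ∎

**Lemma 4:** If $\Omega\in\mathbb R^{L\times M}$ has rank less than $T$, then $\|\Psi-\Omega\|_F\ge\sigma_T$.

*Proof:* The row space of $\Psi$ has dimension $T$, so it contains a unit vector $v$ with $\Omega v=0$. Then $\sigma_T\le\|\Psi v\|=\|(\Psi-\Omega)v\|\le\|\Psi-\Omega\|_F$. ∎

*Proof of Theorem 1:* On the event of Lemma 3, $\Psi$ is feasible for (2).

1) Both $\Psi$ and $\Psi_0$ lie within $\epsilon$ of $\hat\Psi$, so $\|\Psi_0-\Psi\|_F\le2\epsilon$.

2) Minimality gives $\operatorname{Rank}(\Psi_0)\le T$. Since $2\epsilon<\gamma<\sigma_T$, part 1) and Lemma 4 exclude a smaller rank. ∎

**Discussion** The use of the one-sided Chebyshev inequality and the final deduction follow [3]. Lemma 4 is the textbook null-vector argument [10], which takes the place of the appeal to the Eckart–Young theorem in [3]. The simplification lies in Lemma 2.

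To compare it with the U-statistic method, put $Y_j=e_{w_j}-p$. That method expands $Z_n$ into the terms $\|Y_i\|^2$ and $2\langle Y_i,Y_j\rangle$ with $i<j$. After checking that these terms are uncorrelated, one obtains

$$\operatorname{Var}(Z_n)=n\operatorname{Var}(\|Y_1\|^2)+2n(n-1)\,\|\operatorname{diag}(p)-pp^\top\|_F^2,$$

and both terms must still be bounded uniformly in $p$. Lemma 2 needs no expansion over pairs of words, no covariance between coordinates, and no power sums of $p$ to estimate. The reason is that the variable $R$ in (5) involves a single coordinate of $S$. Uniformity in $p$ then comes from $4q(1-q)\le1$ and $(1-2q)^2\le1$.

Little is lost by these bounds. For $p=(\frac12,\frac12)$ we have $E(R\mid S)=0$ and $E(R^2)=n$, so the same recursion gives $\operatorname{Var}(Z_n)=n(n-1)/2$. The leading term $n^2/2$ in Lemma 2 is therefore optimal.

## IV. Conclusion

We proved the exact rank recovery theorem of Behmardi and Raich by adding one word at a time and using the variance of a binomial. The argument covers arbitrary document lengths and allows the term $3/n$ in the confidence radius to be replaced by $1/n$. As in [3], the guarantee concerns rank minimization itself. Recovery by its nuclear norm relaxation is a separate question.

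## Appendix: Proof of the probability bound

We prove Lemma 3. Let $Q=\|\hat\Psi-\Psi\|_F^2$. By (1), $Q$ is a sum of $M$ independent terms, and the $d$th term is $Z_{n_d}/n_d^2$ with $p=\Psi_{\cdot d}$. Lemma 2 gives

$$E(Q)\le\mu\triangleq\sum_{d=1}^M\frac1{n_d},\qquad \operatorname{Var}(Q)\le s^2\triangleq\sum_{d=1}^M\frac{n_d+1}{2n_d^3},$$

where $s>0$. By (3), $\epsilon_1^2=\mu+ks$.

What remains is the usual proof of the one-sided Chebyshev (Cantelli) inequality. The variable $V=k\,(Q-E(Q))+s$ satisfies $E(V^2)\le(1+k^2)s^2$, and $Q>\mu+ks$ implies $V>(1+k^2)s$. By Markov's inequality,

$$P(Q>\epsilon_1^2)\le\frac{E(V^2)}{(1+k^2)^2s^2}\le\frac1{1+k^2}=\delta_k.\qquad∎$$
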